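# A polynomial-time method for geodesically convex programming on analytic Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** The ellipsoid method solves convex programs in $\mathbb R^n$ with a cost polynomial in $n$ and in the number of correct digits. We prove a corresponding result on real-analytic Riemannian manifolds, with no condition on the sign of the curvature. Suppose that the data are geodesically convex and $L$-Lipschitz, that the relevant distances are at most $R$, and that in normal coordinates the metric extends holomorphically, close to the identity, to balls of radius $\varrho$. We give a randomized method which finds an $\varepsilon$-optimal and $\varepsilon$-feasible point with a cost polynomial in $n$, $R/\varrho$ and $\log(LR/\varepsilon)$. The cost counts real arithmetic operations and evaluations of the data, their subgradients, and the exponential map with its differential. On symmetric spaces, $\varrho$ depends only on a curvature bound. On the positive definite matrices with the affine-invariant metric, we make the method deterministic.

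**Keywords** Convex programming · Riemannian manifold · Normal coordinates · Generalized gradient · Ellipsoid method · Markov inequality

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05 · 53C22 · 41A17

## 1 Introduction

Many problems which are not convex in the usual sense are convex along the geodesics of a suitable metric. Let $\mathscr M$ be an $n$-dimensional Riemannian manifold and $\mathscr U\subseteq\mathscr M$ an open set. We study the problem

$$
\begin{aligned}
\min\quad & f(x)\\
s.t.\quad & c_i(x)\ge 0,\quad i=1,\dots,r,\\
& x\in\mathscr U,
\end{aligned}\tag{1.1}
$$

where $f$ and $-c_i$ are geodesically convex and Lipschitz, but possibly nonsmooth.

Yang, Zhang and Song (2014) derived optimality conditions for nonlinear programs on manifolds by reducing them to Euclidean programs in charts. Their aim was to prepare the transfer of classical algorithms. With computation in mind, they defined the generalized gradient as a set of tangent vectors. By their Proposition 3.1, its coordinate expression is $G^{-1}\partial\hat f$, where $G$ is the matrix of the metric and $\hat f$ represents $f$ in the chart.

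Many algorithms have since been transferred. The ellipsoid method, on which the polynomial solvability of general convex programs rests (see Grötschel et al. (1988)), has been an exception. A subgradient $\xi$ at $q$ confines the solutions to the set

$$
\{y:\langle \xi,\mathrm{Exp}_q^{-1}y\rangle\le0\}.\tag{1.2}
$$

This set need not be convex, and in general no chart turns all such sets into half-spaces. In a normal chart of radius $\delta$, linearizing (1.2) makes an error of order $\delta^3$, whereas a level set of $f$ can be exponentially thinner than that.

Criscitiello, Martínez-Rubio and Boumal (2023) posed the existence of a polynomial method as an open problem, and gave an ellipsoid-like method for constant curvature. Rusciano (2018) had shown that few subgradient queries suffice on Hadamard manifolds, but without an efficient way to find the query points. The subgradient method (see Zhang and Sra (2016)) has a cost polynomial in $1/\varepsilon$. Logarithmic dependence on $1/\varepsilon$ is known under additional structure, such as that of scaling problems (see Allen-Zhu et al. (2018), Bürgisser et al. (2019)) or a self-concordant barrier (see Hirai et al. (2023)). Curvature also obstructs good barriers (see Criscitiello, Nieuwboer and Walter (2026)). We know of no published polynomial bound for general convex functions, even on the positive definite matrices.

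We prove two such bounds. Let $\Lambda=O(\log(nLR/\varepsilon))$, where $L$ is a Lipschitz rank and $R$ bounds the distance from the initial level set to a solution.

- If the metric is $\varrho$-analytic (Definition 2.1) and the function is convex on a $\varrho$-neighborhood of that level set, a randomized method reaches accuracy $\varepsilon$ with $O(n^{16}\Lambda^{17}R/\varrho)$ evaluations, for any fixed failure probability (Theorem 4.1).
- On the positive definite matrices and their complete totally geodesic submanifolds, a deterministic method does so with $O(n^6\Lambda^{31}R/\varrho)$ evaluations (Theorem 5.1).

Both methods use $O(n^3)$ arithmetic operations per evaluation. Both extend to (1.1) without a constraint qualification, if the constraints may be violated by $\varepsilon$.

The results have some limits. They hold in exact real arithmetic, and the exponents are far from practical. The problem of Criscitiello, Martínez-Rubio and Boumal asks, in its literal form, for a deterministic method whose query count is linear in $\log(1/\varepsilon)$. Our counts are polynomial in this quantity. For lower bounds showing that negative curvature makes the distance $R$ costly, see Criscitiello and Boumal (2023) and Criscitiello (2026).

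The method works in one normal chart at a time and uses the vector $G^{-1}\nabla\hat f$ of Yang, Zhang and Song as the normal of a cut. The main point is to measure the nonlinearity of (1.2) in the norm of the current ellipsoid. A short geodesic is very close to a polynomial of degree $\Lambda$. If its ends lie in a level set, convexity keeps it inside every ellipsoid containing that set. Markov's inequality then bounds its velocity in the ellipsoid norm, however thin the ellipsoid is. We deduce that a cut taken on a random ray is nearly valid on average.

The use made of the cuts follows known ideas. It is a rescaled perceptron method (see Dunagan and Vempala (2008)) with multi-rank updates (see Hoberg and Rothvoss (2017), Dadush et al. (2020)). The reduction to small balls appears in Criscitiello, Martínez-Rubio and Boumal (2023). Random perturbation combined with integration by parts is used, for a different purpose, by Lee et al. (2018).

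Section 2 collects the geometric and analytic tools. Section 3 proves the validity of the random cuts. Section 4 gives the method and its complexity. Section 5 removes the randomness for positive definite matrices, and Section 6 concludes.

## 2 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$ or $\mathbb C^n$ and for the induced operator norm, and $a_+=\max\{a,0\}$. A function is called holomorphic on a closed set if it is holomorphic near that set.

A function $F$ on $\mathscr U$ is *convex* if it is convex along every geodesic segment in $\mathscr U$. A *subgradient* at $q$ is a vector $\xi\in T_q\mathscr M$ such that

$$
\langle\xi,\dot\gamma(0)\rangle\le F(\gamma(1))-F(q)\tag{2.1}
$$

for every geodesic $\gamma:[0,1]\to\mathscr U$ starting at $q$ (see Udrişte (1994)). Subgradients exist everywhere, and equal the gradient where $F$ is differentiable.

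Given $x\in\mathscr M$, we identify $T_x\mathscr M$ with $\mathbb R^n$ by an orthonormal basis and put

$$
J(u)=\mathbf D\mathrm{Exp}_x(u),\qquad G(u)=J(u)^*J(u).
$$

**Definition 2.1** The metric is *$\varrho$-analytic at $x$* if $\mathrm{Exp}_x$ is defined for $|u|<\varrho$, and $G$ extends holomorphically to $\{u\in\mathbb C^n:|u|<\varrho\}$ with $|G(u)-I|\le1/2$.

In this case $\mathrm{Exp}_x$ is a local isometry on the real ball equipped with the metric $G$. We do not need it to be injective. Lines through the origin are geodesics, and Gauss's lemma gives $G(u)u=u$.

*Example 2.1*

1. On a compact subset of a real-analytic Riemannian manifold, a single $\varrho>0$ works at all points. Indeed, $G(0)=I$, and $G$ is jointly analytic in $u$ and the orthonormal frame.

2. Consider a symmetric space whose sectional curvatures lie in $[-\kappa,\kappa]$. Then $G(u)=\big(\sum_{k\ge0}A_u^k/(2k+1)!\big)^2$, where $A_u=-\mathrm{Rm}(\cdot,u)u$ and $\mathrm{Rm}$ is the curvature tensor (see Helgason (1978)). For real $u$ we have $|A_u|\le\kappa|u|^2$, and polarization gives $|A_u|\le2\kappa|u|^2$ for complex $u$. Hence $\varrho=1/(2\sqrt\kappa)$ works in every dimension.

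3. On the Stiefel manifold with the Euclidean metric, geodesics satisfy $\ddot Y=-Y\dot Y^\top\dot Y$ (see Edelman et al. (1998)). For a complex initial velocity $u$ with $|u|\le1/8$, a continuity argument gives $\|\dot Y\|_F\le2|u|$ and $\|Y\|_2\le5/4$ on $[0,1]$. Thus $\|Y(1)-Y(0)-u\|_F\le\frac52|u|^2$. Cauchy's estimate gives $|J(u)-J(0)|\le1/5$ for $|u|<1/50$, so $\varrho=1/50$ works for all matrix sizes.

Let $E(u,v)$ denote, in normal coordinates, the position at time one of the geodesic with initial position $u$ and velocity $v$.

**Lemma 2.1** *Let the metric be $\varrho$-analytic at $x$, let $0<\delta\le\varrho/1000$, and put $B=\{u\in\mathbb R^n:|u|\le\delta\}$. Then $E$ is holomorphic for $|u|,|v|\le22\delta$, and*

$$
|E(u,v)-u-v|\le3|v|^2/\varrho .\tag{2.2}
$$

*For $|u|,|w|<5\delta$, the equation $E(u,v)=w$ has a unique solution $v=X_w(u)$ with $|v|\le11\delta$. It is holomorphic in $(u,w)$ and real for real data. For $u,w\in B$:*

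(i) *the geodesic $\gamma(s)=E(u,sX_w(u))$ stays in $B$ for $0\le s\le1$, and it is holomorphic with $|\gamma(s)|\le13\delta$ for $|s|\le4$;*

(ii) *the Euclidean divergence of $X_w$ satisfies $|\operatorname{div}X_w(u)|\le2n$;*

(iii) *$X_0(u)=-u$ and $\partial_wX_w(u)|_{w=0}=G(u)^{-1}$.*

*Proof* For $|u|\le\varrho/2$, Cauchy's estimate gives $|\mathbf DG(u)[v]|\le|v|/\varrho$. Since $|G^{-1}|\le2$, the geodesic equation implies $|\ddot\gamma|\le3|\dot\gamma|^2/\varrho$ in this region, also for complex data. If $|u|,|v|\le\varrho/12$, the solution therefore exists on $[0,1]$ with $|\dot\gamma|\le\frac43|v|$. This proves (2.2).

Put $\mathcal R=E-u-v$. For $|u|,|v|\le11\delta$ we have $|\mathcal R|\le\delta$. Cauchy's estimate with radius $11\delta$ bounds $|\partial_u\mathcal R|$ and $|\partial_v\mathcal R|$ by $132\delta/\varrho<1/4$. So $v\mapsto w-u-\mathcal R(u,v)$ is a contraction of the ball $|v|\le11\delta$. Its fixed point $X_w(u)$ is holomorphic, and

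$$
|X_w(u)|\le\tfrac43|w-u|,\qquad
|\partial_uX_w(u)|=|(I+\partial_v\mathcal R)^{-1}(I+\partial_u\mathcal R)|\le2 .
$$

The second bound gives (ii). The first gives $|sX_w(u)|<11\delta$ for $u,w\in B$ and $|s|\le4$, whence $|\gamma(s)|\le13\delta$. On $[0,1]$ we have $(|\gamma|^2)''\ge2|\dot\gamma|^2(1-39\delta/\varrho)\ge0$. This proves (i).

For (iii), the geodesic from $u$ to $0$ is $(1-s)u$, so $X_0(u)=-u$. Let $\mathcal E(u,w)=\frac12X_w(u)^\top G(u)X_w(u)$. The first variation formula gives

$$
\nabla_u\mathcal E(u,w)=-G(u)X_w(u),\qquad \nabla_w\mathcal E(u,0)=-u .
$$

Equality of the mixed derivatives completes the proof. ∎

Markov's inequality states that a real polynomial $p$ of degree at most $\Lambda$ satisfies $\max_{[0,1]}|p'|\le2\Lambda^2\max_{[0,1]}|p|$ (see Borwein and Erdélyi (1995)). We use it in the following form.

**Lemma 2.2** *Let $\Lambda\ge4$ be an integer. Let $\phi$ be holomorphic for $|s|\le4$, real for real $s$, and bounded by $2^\Lambda\theta$ on that disc. Put $m=\max_{[0,1]}|\phi|$. Then, on $[0,1]$,*

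$$
|\phi'|\le3\Lambda^2(m+\theta),\qquad
|\phi''|\le5\Lambda^4(m+\theta)\le120\Lambda^6\Big(\int_0^1|\phi|+\theta\Big).
$$

*Proof* The $k$-th Taylor coefficient has modulus at most $2^\Lambda\theta4^{-k}$. On $[0,1]$, the remainder after degree $\Lambda$ and its first two derivatives are bounded by $2^\Lambda\theta\sum_{k>\Lambda}k^24^{-k}\le\theta$. Markov's inequality for the Taylor polynomial gives the first two bounds.

If $m\le\theta$, the last bound is clear. Otherwise $|\phi'|\le6\Lambda^2m$, so $|\phi|\ge m/2$ on an interval of length $1/(12\Lambda^2)$. Hence $m\le24\Lambda^2\int_0^1|\phi|$. ∎

We first treat a single function $F$, and return to (1.1) in Section 4.2.

**Assumption A** The function $F:\mathscr U\to\mathbb R$ is convex, and Lipschitz of rank $L$ near every point. There are points $x_0,x^*\in\mathscr U$ and numbers $R\ge\varrho>0$ such that, whenever $F(x)\le F(x_0)$:

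(A1) the metric is $\varrho$-analytic at $x$, and $\mathrm{Exp}_xu\in\mathscr U$ for $|u|<\varrho$;

(A2) a geodesic in $\mathscr U$ of length at most $R$ joins $x$ to $x^*$.

The algorithm is given $x_0$, $L$, $R$ and $\varrho$. One *evaluation* provides $\mathrm{Exp}_xu$ with its differential, and the value and one subgradient of $F$ at that point, all in orthonormal bases. Real arithmetic, square roots and uniform random numbers have unit cost.

## 3 Cuts in normal coordinates

### 3.1 Geodesics inside a level set

Fix a point $x$ satisfying (A1). From now on $\delta=\varrho/2000$, and $B$ is the ball of Lemma 2.1. Let a number $\Delta$ and an integer $\Lambda$ satisfy

$$
0<\Delta\le L\delta,\qquad 2^\Lambda\ge64L\delta/\Delta .\tag{3.1}
$$

Define

$$
h(u)=F(\mathrm{Exp}_xu)-F(x),\qquad K=\{u\in B:h(u)\le2\Delta\}.
$$

The function $h$ is $2L$-Lipschitz on $B$. So $K$ contains the ball of radius $\Delta/L$ about $0$. By convexity, $K$ also contains the geodesic of Lemma 2.1(i) between any two of its points.

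If $\xi$ is the subgradient returned at $\mathrm{Exp}_xu$, let $g(u)=J(u)^{-1}\xi$. Where $h$ is differentiable, $g=G^{-1}\nabla h$. From (2.1) and Gauss's lemma, for $u,w\in B$,

$$
g(u)^\top G(u)X_w(u)\le h(w)-h(u),\qquad g(u)^\top u\ge h(u).\tag{3.2}
$$

**Lemma 3.1** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with $\|u\|\le2L|u|/\Delta$. Let $Z$ be a holomorphic curve on $|s|\le4$, real for real $s$, with $|Z|\le32\delta$. If $m\ge1$ and $\|Z\|\le m$ on $[0,1]$, then*

$$
\|Z'\|\le6\Lambda^2m,\qquad \|Z''\|\le10\Lambda^4m\qquad\text{on }[0,1].
$$

*Proof* Compose $Z$ with a real linear functional of dual norm one. By (3.1), the result is bounded by $2^\Lambda$ on the disc. Apply Lemma 2.2 with $\theta=1$. ∎

**Definition 3.1** A symmetric matrix $Q$ is *admissible* if $Q\succeq\frac12\delta^{-2}I$. It *encloses* $K$ if, in addition, $u^\top Qu\le1$ for all $u\in K$.

For admissible $Q$, we let $T$ be a matrix with $T^\top QT=I$. Then $|T|\le\sqrt2\,\delta$ and $u^\top Qu=|T^{-1}u|^2$.

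**Corollary 3.1** *If $Q$ encloses $K$, then $Q\preceq(L/\Delta)^2I$, and*

$$
|T^{-1}X_w(u)|\le6\Lambda^2\qquad\text{for all }u,w\in K.\tag{3.3}
$$

*Proof* The first claim holds because $K$ contains the ball of radius $\Delta/L$. For the second, apply Lemma 3.1 to the norm $|T^{-1}\cdot|$ and the geodesic from $u$ to $w$, with $m=1$. ∎

### 3.2 Random cuts

Set

$$
\eta=\frac1{72n},\qquad P=900\,n^3\Lambda^2,\qquad \sigma=\frac{\eta^2}{13000\,P\Lambda^7}.\tag{3.4}
$$

For an admissible $Q$ and a vector $v$ with $|v|\le1$, a *probe* consists of the following steps.

1. Draw $y=v+e$. The components of $e$ are independent, and each is a sum of two independent uniform variables on $[-\eta/(2n),\eta/(2n)]$. Put $\psi(t)=h(tTy)$.
2. If $\psi(\sigma)\le2\Delta$, return the *trial point* $\sigma Ty$, and set $b=0$.
3. Otherwise draw $\beta$ uniformly from $[\Delta,2\Delta]$. Locate the root of $\psi=\beta$ by $\Lambda$ bisections of $[0,\sigma]$, and draw $t$ uniformly from the final interval. With $g=g(tTy)$, return the *cut* $b=T^\top g/|T^\top g|$.

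We have $|e|\le\eta$ and $|Ty|\le3\delta$, so all these points are interior to $B$. The function $\psi$ is convex and $6L\delta$-Lipschitz, with $\psi(0)=0$. It is therefore strictly increasing where it is positive, and the root in Step 3 is unique.

**Lemma 3.2** *Let $Q$ enclose $K$. Fix $w\in K$, $t\in(0,\sigma]$ and $\alpha_1<\alpha_2\le2\Delta$. With $u=tTy$,*

$$
\Big|\mathbb E_y\Big[\mathbf 1_{\{\alpha_1<h(u)\le\alpha_2\}}\nabla h(u)^\top X_w(u)\Big]\Big|\le(\alpha_2-\alpha_1)\frac Pt .
$$

*Proof* The density $\omega$ of $y$ is a product of triangular densities. It is Lipschitz and compactly supported, and $\int|\nabla\omega|\le2n^2/\eta=144n^3$.

Let $\chi=\min\{\alpha_2-\alpha_1,(\alpha_2-h)_+\}$. This Lipschitz function vanishes on $B\setminus K$, and $\nabla\chi=-\mathbf 1_{\{\alpha_1<h\le\alpha_2\}}\nabla h$ almost everywhere. Integration by parts shows that the expectation equals

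$$
\int\chi(tTy)\Big(\omega(y)\operatorname{div}X_w(tTy)+\frac1t\nabla\omega(y)^\top T^{-1}X_w(tTy)\Big)dy .
$$

By Lemma 2.1(ii) and (3.3), its modulus is at most $(\alpha_2-\alpha_1)(2n+864n^3\Lambda^2/t)$. ∎

**Theorem 3.1 (Validity of Random Cuts)** *Let $Q$ be admissible and $|v|\le1$.*

(i) *Every cut is well defined and satisfies $b^\top v\ge-\eta$.*

(ii) *If $Q$ encloses $K$, then $\mathbb E\,(b^\top T^{-1}\zeta)_+\le\eta$ for every $\zeta\in K$.*

(iii) *If $Q$ encloses $K$ and $\min_Bh\le-(1+H)\Delta$ for some $H>0$, then the probability of returning a trial point with $h>-\Delta$ is at most $3P/(\sigma H)$.*

*Proof* (i). In Step 3 we have $\psi(t)\ge\Delta-6L\delta\sigma2^{-\Lambda}>0$. By (3.2), $g^\top Ty>0$. Thus $g\ne0$ and $b^\top v\ge-|e|\ge-\eta$.

(ii). We first replace $t$ by the exact root of $\psi=\beta$. Given $y$ with $\psi(\sigma)>2\Delta$, this root has density

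$$
\Delta^{-1}\psi'(t)\,\mathbf 1_{\{\Delta<\psi(t)\le2\Delta\}} .\tag{3.5}
$$

This density is nondecreasing on an interval, zero outside it, and at most $2^\Lambda$. So its variation is at most $2^{\Lambda+1}$. The density of the actual $t$ is the average of (3.5) over bisection intervals of length $\sigma2^{-\Lambda}$. The two densities therefore differ by at most $2\sigma$ in $L^1$.

Under both laws, $h$ is almost surely differentiable at $u=tTy$. Since $0\le(b^\top T^{-1}\zeta)_+\le1$, the replacement changes the expectation by at most $2\sigma\le\eta/3$.

Now let $t$ be the exact root, and put

$$
a=g^\top u=t\psi'(t),\qquad \phi(s)=\nabla h(u)^\top X_{s\zeta}(u),\qquad \mathcal I=\int_0^1|\phi| .
$$

By (3.2), $a\ge\Delta$. By Lemma 2.1(iii),

$$
\phi(0)=-a,\qquad \phi'(0)=g^\top\zeta .
$$

For $s\in[0,1]$ we have $s\zeta\in K$, so (3.2) gives $\phi(s)\le\Delta\le a$. On the disc $|s|\le4$ we have $|\phi|\le22L\delta\le2^\Lambda\Delta$. Lemma 2.2 then gives $|\phi''|\le120\Lambda^6(\mathcal I+a)$ on $[0,1]$. By Taylor's formula, for every $s\in(0,1]$,

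$$
g^\top\zeta\le\frac{2a}s+60\Lambda^6s\,(\mathcal I+a).
$$

Moreover, $a=t\,g^\top Ty\le2t|T^\top g|$. Hence

$$
(b^\top T^{-1}\zeta)_+\le\frac{4\sigma}s+120\Lambda^6s\Big(\frac{t\,\mathcal I}a+1\Big).\tag{3.6}
$$

It remains to bound the mean of $t\mathcal I/a$, taken as zero when no cut is returned. Let $w\in K$ and $A=\{\Delta<h\le2\Delta\}$. The factor $t/a$ cancels $\psi'$ in (3.5), so

$$
\mathbb E\Big[\frac ta|\nabla h^\top X_w|\Big]\le\frac1\Delta\int_0^\sigma\mathbb E_y\Big[\big(\mathbf 1_A|\nabla h^\top X_w|\big)(tTy)\Big]dt .\tag{3.7}
$$

On $A$ we have $\nabla h^\top X_w\le\Delta$, and therefore $|\nabla h^\top X_w|\le2\Delta-\nabla h^\top X_w$. By Lemma 3.2, the integrand in (3.7) is at most $\Delta(2+P/t)$. It vanishes for $t\le2^{-\Lambda}$, because then $\psi(t)\le\Delta$. Thus (3.7) is at most $2P\Lambda$. Integrating over the points $w$ of the segment $[0,\zeta]$ gives $\mathbb E[t\mathcal I/a]\le2P\Lambda$.

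The mean of the left side of (3.6) is consequently at most $4\sigma/s+360P\Lambda^7s$. For $s=\eta/(1080P\Lambda^7)$, each term is at most $\eta/3$. Adding the replacement error proves (ii).

(iii). Let $w$ minimize $h$ on $B$. Then $w\in K$, and $\nabla h^\top X_w\le-H\Delta$ almost everywhere on $\{-\Delta<h\le2\Delta\}$. Apply Lemma 3.2 with $t=\sigma$, $\alpha_1=-\Delta$ and $\alpha_2=2\Delta$. ∎

*Remark 3.1* The identity $\phi'(0)=g^\top\zeta$ is the reason for cutting with $G^{-1}\nabla h$. The vectors $G^{-1}\nabla h$ and $\nabla h$ are close in the Euclidean norm, but this gives no useful comparison in the norm of a thin ellipsoid.

## 4 A Polynomial Method for Constrained Problems

### 4.1 The descent step

Set

$$
N=16n\Lambda/\eta^2,\qquad H=24n\Lambda NP/\sigma=O(n^{12}\Lambda^{13}).\tag{4.1}
$$

The procedure $\mathrm{Descend}(x,\Delta)$ starts from $Q=\delta^{-2}I$, which encloses $K$. It performs at most $2n\Lambda$ *rounds* of the following form.

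1. Compute $T$ from $Q$, and put $m_0=0$.
2. For $k=1,\dots,N$, make a probe with $v_k=-m_{k-1}/|m_{k-1}|$, or with $v_k=0$ if $m_{k-1}=0$.
   - If it returns a trial point $u$, stop. Output $\mathrm{Exp}_xu$ if $h(u)\le-\Delta$, and $x$ otherwise.
   - If it returns a cut $b_k$, put $m_k=m_{k-1}+b_k$.
3. With $S=\frac1N\sum_kb_kb_k^\top$, replace $Q$ by

$$
Q^+=\Big(1-\frac1{2n}\Big)Q+\frac1{4n}\,\delta^{-2}I+\frac1{4n}\,\frac{T^{-\top}ST^{-1}}{6\eta}.\tag{4.2}
$$

If all rounds are completed, the output is $x$.

**Lemma 4.1** *The matrix $Q$ remains admissible, and the following statements hold.*

(i) *If $N\ge\eta^{-2}$ and all cuts of a completed round satisfy $b_k^\top v_k\ge-\eta$, then $|m_N|\le2\eta N$.*

(ii) *If $Q$ encloses $K$ and $z^\top Sz\le6\eta$ for all $z\in T^{-1}K$, then $Q^+$ encloses $K$.*

(iii) *After $2n\Lambda$ completed rounds, $Q$ cannot enclose $K$.*

*Proof* Admissibility and (ii) follow directly from (4.2).

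For (i), we have $|m_k|^2\le|m_{k-1}|^2+2\eta|m_{k-1}|+1$. Induction gives $|m_k|\le\eta k+\sqrt k$.

For (iii), note that $T^\top Q^+T\succeq(1-\frac1{2n})I+3S$ and $\operatorname{tr}S=1$. Therefore

$$
\frac{\det Q^+}{\det Q}\ge\Big(1-\frac1{2n}\Big)^n(1+3)\ge2 .
$$

After $2n\Lambda$ rounds, $\det Q\ge(2^\Lambda/\delta)^{2n}>(L/\Delta)^{2n}$. By Corollary 3.1,  $Q$ does not enclose $K$. ∎

**Proposition 4.1** *If $\min_Bh\le-(1+H)\Delta$, then $\mathrm{Descend}(x,\Delta)$ decreases $F$ by at least $\Delta$ with probability at least $1/2$.*

*Proof* Consider a round that starts with an enclosing $Q$. If the procedure stops during the round, set the remaining $b_k$ to zero. Let $\mathbb E_k$ denote expectation conditional on everything before the $k$-th probe, and put

$$
\bar m=\frac1N\sum_k\mathbb E_kb_k,\qquad \bar S=\frac1N\sum_k\mathbb E_kb_kb_k^\top .
$$

For $z\in T^{-1}K$ we have $|z|\le1$, and hence

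$$
(b_k^\top z)^2\le|b_k^\top z|=2(b_k^\top z)_+-b_k^\top z .
$$

Theorem 3.1(ii) gives $z^\top\bar Sz\le2\eta+|\bar m|$, for all such $z$ at once.

By orthogonality of martingale differences, both $|\frac1N\sum_kb_k-\bar m|^2$ and $\|S-\bar S\|_F^2$ have mean at most $1/N$. So both norms are at most $\eta$, except with probability at most $2/(N\eta^2)=1/(8n\Lambda)$.

Suppose that they are, and that the round is completed. Lemma 4.1(i) gives $|\bar m|\le3\eta$, so $z^\top Sz\le6\eta$ on $T^{-1}K$. Then $Q^+$ encloses $K$. Summing over the rounds, the enclosing property is lost with probability at most $1/4$.

There are at most $2n\Lambda N$ probes. By Theorem 3.1(iii), the probability that one of them is made with an enclosing $Q$ and returns a trial point with $h>-\Delta$ is at most $6n\Lambda NP/(\sigma H)=1/4$.

If neither event occurs, Lemma 4.1(iii) forces the procedure to stop at a trial point, and this point satisfies $h\le-\Delta$. ∎

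### 4.2 Complexity

Given $0<\varepsilon\le LR/2$, let $\Lambda$ be the least positive integer such that

$$
2^\Lambda\ge128(1+H)LR/\varepsilon .\tag{4.3}
$$

Since $H$ is polynomial in $n$ and $\Lambda$, we have $\Lambda=O(\log(nLR/\varepsilon))$.

**Theorem 4.1 (Polynomial Complexity)** *Suppose that Assumption A holds, and let $0<\varepsilon\le LR/2$ and $0<p<1$. There is a randomized algorithm which, with probability at least $1-p$, returns a point $x$ with*

$$
F(x)\le\min\{F(x_0),\,F(x^*)+\varepsilon\}.
$$

*It uses*

$$
O\Big(\frac R\varrho\,n^{16}\Lambda^{17}+n^4\Lambda^4\log\frac1p\Big)
$$

*evaluations, and $O(n^3)$ arithmetic operations per evaluation. The implied constants are absolute.*

*Proof* For $j=1,\dots,j_0=\lceil\log_2(LR/\varepsilon)\rceil$, put

$$
\Gamma_j=2^{-j}LR,\qquad \Delta_j=\frac{\Gamma_j\,\delta}{(1+H)R}.
$$

Since $\Gamma_j\ge\varepsilon/2$, (4.3) shows that every $\Delta_j$ satisfies (3.1). Let

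$$
k_0=\max\big\{4\lceil(1+H)R/\delta\rceil,\ \lceil8\ln(j_0/p)\rceil\big\}.
$$

Starting from $x_0$, phase $j$ performs the assignment $x\leftarrow\mathrm{Descend}(x,\Delta_j)$ a total of $k_0$ times. The value of $F$ never increases, so (A1) and (A2) apply at every iterate.

Suppose that $F(x)-F(x^*)>\Gamma_j$. Let $v$ be the initial velocity of the geodesic in (A2), parametrized on $[0,1]$. Then $w=(\delta/R)v$ lies in $B$, and convexity gives

$$
h(w)\le-\Gamma_j\delta/R=-(1+H)\Delta_j .
$$

Call an assignment in phase $j$ successful if it decreases $F$ by at least $\Delta_j$, or if the gap $F(x)-F(x^*)$ is already at most $\Gamma_j$. By Proposition 4.1, each assignment is successful with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $k_0/4\ge\Gamma_j/\Delta_j$ of them are successful, except with probability at most $e^{-k_0/8}\le p/j_0$.

In that case the phase reduces a gap of at most $2\Gamma_j$ to at most $\Gamma_j$. The initial gap is at most $LR=2\Gamma_1$, and $\Gamma_{j_0}\le\varepsilon$. This proves the accuracy claim.

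A probe needs at most $\Lambda+2$ evaluations, so one call of $\mathrm{Descend}$ needs $O(n^4\Lambda^3)$. Multiplying by $j_0k_0$ and using $j_0\le\Lambda$ gives the count. The remaining work consists of products and factorizations of $n\times n$ matrices. ∎

We now return to (1.1). Suppose that it has a solution $x^*$. We call $x$ an *$\varepsilon$-solution* if $f(x)\le f(x^*)+\varepsilon$ and $c_i(x)\ge-\varepsilon$ for all $i$. An evaluation now includes all the functions $f$ and $c_i$. Put

$$
\mathrm{viol}(x)=\max\{0,-c_1(x),\dots,-c_r(x)\}.
$$

In both corollaries, $R\ge\varrho$ and $0<\varepsilon\le LR/2$.

**Corollary 4.1** *Let $f$ and $-c_i$ be convex and $L$-Lipschitz on $\mathscr U$. Suppose that any two points of $\mathscr U$ are joined in $\mathscr U$ by a geodesic of length at most $R$, and that (A1) holds wherever $\mathrm{viol}\le\varepsilon$. Given a feasible point $x_0$, an $\varepsilon$-solution can be found with the probability and the complexity of Theorem 4.1.*

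*Proof* Take $F=f+(LR/\varepsilon)\,\mathrm{viol}$. The oscillation of $f$ is at most $LR$, so $F(x)\le F(x_0)$ implies $\mathrm{viol}(x)\le\varepsilon$. Thus Assumption A holds with Lipschitz rank $L(1+LR/\varepsilon)$. This changes $\Lambda$ by at most a constant factor. The output satisfies $f(x)\le F(x)\le f(x^*)+\varepsilon$. ∎

On a Hadamard manifold no feasible point is needed, provided that an evaluation also returns the distance to $x_0$ and a subgradient of it.

**Corollary 4.2** *Let $\mathscr M$ be a Hadamard manifold and $\mathscr U$ the open ball of radius $3R$ about $x_0$. Suppose that the metric is $\varrho$-analytic on $\mathscr U$, that $f$ and $-c_i$ are convex and $L$-Lipschitz there, and that $\operatorname{dist}(x_0,x^*)\le R$. Then an $\varepsilon$-solution can be found with the probability and the complexity of Theorem 4.1.*

*Proof* With $\tau=4LR/\varepsilon$, take the convex function

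$$
F=f+\tau\,\mathrm{viol}+2(1+\tau)L\,(\operatorname{dist}(x_0,\cdot)-R)_+ .
$$

Then $F(x)\le F(x_0)$ implies $\operatorname{dist}(x_0,x)\le2R$. So Assumption A holds with $3R$ and $3(1+\tau)L$ in place of $R$ and $L$.

The output satisfies $f(x)+\tau\,\mathrm{viol}(x)\le f(x^*)+\varepsilon$. Since $f(x)\ge f(x^*)-3LR$, we get $\mathrm{viol}(x)\le\varepsilon$. ∎

## 5 The case when $\mathscr M$ is the manifold of positive definite matrices

Equip the real positive definite matrices with the metric $\langle U,W\rangle_Y=\operatorname{tr}(Y^{-1}UY^{-1}W)$ (see Bhatia (2007)). In this section $\mathscr M$ is this manifold, or a complete connected totally geodesic submanifold of it. It is a symmetric Hadamard manifold with curvatures in $[-1/2,0]$, so we may fix any $\varrho\le1/2$.

We write $\mathrm{Log}_y=\mathrm{Exp}_y^{-1}$. A congruence taking $y$ to $I$ identifies $T_y\mathscr M$ with a space of symmetric matrices which is closed under double commutators. Its norm $|\cdot|$ is the Frobenius norm. Put

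$$
\mathrm{ad}_VU=VU-UV,\qquad 
\Theta(\alpha)=\frac\alpha2\coth\frac\alpha2=1+\sum_{k\ge1}\frac{2\alpha^2}{\alpha^2+4\pi^2k^2}.\tag{5.1}
$$

Since $\mathrm{Rm}(U,V)V=-\frac14\mathrm{ad}_V^2U$, the Jacobi equation gives the covariant derivative

$$
\nabla_U\big(y\mapsto\mathrm{Log}_yq\big)=-\Theta(\mathrm{ad}_V)U,\qquad V=\mathrm{Log}_yq .\tag{5.2}
$$

Randomness served to control the second derivative of the function defining (1.2). Here that derivative can be expressed through the first derivative.

**Lemma 5.1** *Let $\ell(y)=\langle\xi,\mathrm{Log}_qy\rangle$ with $\xi\in T_q\mathscr M$. At a point $y$, put $V=-\mathrm{Log}_yq$ and $U_k=(I+\mathrm{ad}_V^2/(4\pi^2k^2))^{-1}U$, and define $W_k$ likewise. Then*

$$
\mathrm{Hess}\,\ell(y)[U,W]=\mathbf D\ell(y)[\mathcal B(U,W)],\qquad
\mathcal B(U,W)=\sum_{k\ge1}\frac{(\mathrm{ad}_{U_k}\mathrm{ad}_{W_k}+\mathrm{ad}_{W_k}\mathrm{ad}_{U_k})V}{2\pi^2k^2}.
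$$

*Proof* We may assume that $U=W$, $q=I$ and $y=e^V$, with $V=\operatorname{diag}(v_i)$. Let $\lambda_i=e^{v_i}$ and $Z(s)=\log(e^{V/2}e^{sU}e^{V/2})$. With square brackets denoting divided differences, the Daleckii–Krein formulas (see Bhatia (1997)) give

$$
Z'(0)_{il}=\sqrt{\lambda_i\lambda_l}\,\log[\lambda_i,\lambda_l]\,U_{il},
$$

$$
Z''(0)_{il}=\sqrt{\lambda_i\lambda_l}\sum_j\big(\log[\lambda_i,\lambda_l]+2\lambda_j\log[\lambda_i,\lambda_j,\lambda_l]\big)U_{ij}U_{jl}.
$$

Put $\alpha=v_i-v_j$ and $\alpha'=v_l-v_j$. Since $\lambda_j\log[\lambda_i,\lambda_j]=\Theta(\alpha)-\alpha/2$, the expression in parentheses equals $2\Theta[\alpha,\alpha']\log[\lambda_i,\lambda_l]$. By (5.1),

$$
2\Theta[\alpha,\alpha']=\sum_{k\ge1}\frac{\alpha+\alpha'}{\pi^2k^2}\Big(1+\frac{\alpha^2}{4\pi^2k^2}\Big)^{-1}\Big(1+\frac{\alpha'^2}{4\pi^2k^2}\Big)^{-1}.
$$

Finally, $(\mathrm{ad}_{U_k}^2V)_{il}=\sum_j(\alpha+\alpha')(U_k)_{ij}(U_k)_{jl}$. Thus $Z''(0)$ is obtained from the formula for $Z'(0)$ by replacing $U$ with $\mathcal B(U,U)$. ∎

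Keep the notation of Section 3.1, and let $\mathscr K=\mathrm{Exp}_xK$. For $y\in\mathscr K$, put $K_y=\mathrm{Log}_y\mathscr K$. Let $\|\cdot\|_y$ be the norm whose unit ball is the convex hull of $K_y\cup(-K_y)$. We use the same symbol for its operator norm.

**Lemma 5.2** *Let $y,q\in\mathscr K$. Then $\|\Theta(\mathrm{ad}_V)\|_y\le36\Lambda^4$ for all $V\in K_y$, and*

$$
\|\mathcal B(U,W)\|_y\le10^8\Lambda^{28}\,\|U\|_y\|W\|_y .
$$

*Proof* The set $K_y$ lies in the ball of radius $2\delta$, and contains the ball of radius $\Delta/(2L)$ about $\mathrm{Log}_yx$. So Lemma 2.1 applies at $y$ with radius $2\delta$, and Lemma 3.1 applies to $\|\cdot\|=\|\cdot\|_y$.

It suffices to test operators on vectors $U\in K_y$. All the curves used below are holomorphic and bounded by $32\delta$ for $|s|\le4$, by Lemma 2.1 and the inequality $|\mathrm{ad}_V|\le2|V|$.

Let $V\in K_y$. As in Corollary 3.1, $\|X_V(sU)\|\le6\Lambda^2$ on $[0,1]$. By (5.2), the derivative of this curve at $0$ is $-\Theta(\mathrm{ad}_V)U$. Lemma 3.1 gives the first claim.

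Since $sV\in K_y$ for $s\in[0,1]$, we can apply Lemma 3.1 to $\Theta(s\,\mathrm{ad}_V)U$. Using $\Theta(\alpha)=1+\alpha^2/12+O(\alpha^4)$, we obtain

$$
\|\Theta(s\,\mathrm{ad}_V)-I\|\le180\Lambda^8s^2\quad(0\le s\le1),\qquad \|\mathrm{ad}_V^2\|\le2160\Lambda^8 .\tag{5.3}
$$

Next let $V_1,V_2\in K_y$, and let $V(s)=E(sV_1,\frac12X_{sV_2}(sV_1))$. This geodesic midpoint lies in $K_y$ for $s\in[0,1]$, and $V(s)=\frac s2(V_1+V_2)+O(s^2)$. The second derivative of $\mathrm{ad}_{V(s)}^2U$ at $0$ is therefore $\frac12\mathrm{ad}_{V_1+V_2}^2U$. Lemma 3.1 and (5.3) give $\|\mathrm{ad}^2_{V_1+V_2}\|\le43200\Lambda^{12}$. Subtracting the two squares and extending by bilinearity, we get, for all tangent vectors $V_1,V_2$,

$$
\|\mathrm{ad}_{V_1}\mathrm{ad}_{V_2}+\mathrm{ad}_{V_2}\mathrm{ad}_{V_1}\|\le5\cdot10^4\Lambda^{12}\|V_1\|\|V_2\| .\tag{5.4}
$$

Let $\mu$ be the Möbius function. Möbius inversion of (5.1) gives, for real $\alpha$, the absolutely convergent expansion

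$$
\Big(1+\frac{\alpha^2}{4\pi^2k^2}\Big)^{-1}=1-\frac12\sum_{j\ge1}\mu(j)\Big(\Theta\Big(\frac\alpha{jk}\Big)-1\Big).
$$

Substitute the self-adjoint operator $\mathrm{ad}_V$, where $V=-\mathrm{Log}_yq$. Since $\Theta$ is even, (5.3) applies and gives

$$
\|U_k\|\le(1+15\pi^2\Lambda^8)\|U\|\le150\Lambda^8\|U\| .
$$

The second claim follows from this bound, (5.4), and $\sum_k(2\pi^2k^2)^{-1}=1/12$. ∎

We keep $\eta=1/(72n)$ and replace the other parameters by

$$
C=10^9\Lambda^{28},\qquad \sigma=\frac{\eta^2}{16C},\qquad H=\frac4{\sigma\eta},\qquad N=\eta^{-2}.\tag{5.5}
$$

A *deterministic probe* uses $\psi(t)=h(tTv)$ and distinguishes three cases.

- If $\psi(\sigma)\le-\Delta$, it returns the trial point $\sigma Tv$.
- If $-\Delta<\psi(\sigma)\le2\Delta$, it takes $t=\sigma$.
- Otherwise it performs $\Lambda$ bisections for the equation $\psi=2\Delta$, and takes for $t$ the left end of the final interval. Then $0<\psi(t)\le2\Delta$.

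In the last two cases it returns $b=T^\top g/|T^\top g|$, where $g=g(tTv)$. If $g=0$, the descent procedure stops and outputs $x$.

**Lemma 5.3** *Suppose that $Q$ encloses $K$, that $|v|\le1$, and that $\min_Bh\le-(1+H)\Delta$. A deterministic probe returns either a trial point or a cut $b$ such that*

$$
b^\top v\ge-\eta,\qquad b^\top T^{-1}\zeta\le\eta\quad\text{for all }\zeta\in K .
$$

*Proof* Suppose that no trial point is returned, and put $u=tTv\in K$. Let $\xi$ be the subgradient at $q=\mathrm{Exp}_xu$, and let $\ell$ be as in Lemma 5.1. Put $\nu_0=|T^\top g|$ and $a=g^\top u$. Then $-\Delta<a\le\sigma\nu_0$.

Fix $\zeta\in K$, and define

$$
y_s=\mathrm{Exp}_x(s\zeta),\qquad \phi(s)=\ell(y_s),\qquad 
\nu(s)=\max_{z\in\mathscr K}\big|\mathbf D\ell(y_s)[\mathrm{Log}_{y_s}z]\big| .
$$

Thus $\nu(s)$ is the dual norm of $\mathbf D\ell(y_s)$. By Lemma 2.1(iii), $\phi(0)=-a$, $\phi'(0)=g^\top\zeta$ and $\nu(0)\le\nu_0$.

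For $s\le1/2$, the vector $\dot y_s=\mathrm{Log}_{y_s}y_1/(1-s)$ satisfies $\|\dot y_s\|_{y_s}\le2$. By (5.2) and Lemmas 5.1 and 5.2,

$$
\Big|\frac d{ds}\mathbf D\ell(y_s)[\mathrm{Log}_{y_s}z]\Big|\le2(10^8\Lambda^{28}+36\Lambda^4)\,\nu(s)\le C\nu(s).
$$

Gronwall's inequality gives $\nu(s)\le2\nu_0$ for $s\le1/(2C)$. On this interval the same lemmas give $|\phi''|\le C\nu_0$. Together with (2.1), this yields

$$
-a+s\,g^\top\zeta-Cs^2\nu_0\le\phi(s)\le h(s\zeta)+\Delta,\qquad 0\le s\le\frac1{2C}.\tag{5.6}
$$

First let $\zeta$ minimize $h$ on $B$, and take $s=\sigma$. The left side of (5.6) is at least $-3\sigma\nu_0$. The right side is at most $(1-\sigma H)\Delta\le-3\Delta/\eta$. Hence

$$
\Delta\le\eta\sigma\nu_0 ,
$$

and in particular $g\ne0$. If $t=\sigma$, then $b^\top v=a/(\sigma\nu_0)\ge-\eta$. Otherwise $a\ge h(u)>0$, so $b^\top v>0$.

Now let $\zeta\in K$ be arbitrary, and take $s=\eta/(2C)$. The right side of (5.6) is at most $3\Delta\le3\sigma\nu_0$. Therefore $g^\top\zeta\le(4\sigma/s+Cs)\nu_0=\eta\nu_0$. ∎

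**Theorem 5.1 (Deterministic Complexity)** *Let $\mathscr M$ be as in this section. Suppose that Assumption A holds with $\varrho\le1/2$, and let $0<\varepsilon\le LR/2$. There is a deterministic algorithm which returns a point $x$ with $F(x)\le\min\{F(x_0),F(x^*)+\varepsilon\}$. It uses*

$$
O\Big(\frac R\varrho\,n^6\log^{31}\frac{nLR}\varepsilon\Big)
$$

*evaluations, and $O(n^3)$ arithmetic operations per evaluation. On $\mathscr M$, Corollaries 4.1 and 4.2 hold deterministically with this bound.*

*Proof* Run $\mathrm{Descend}$ with deterministic probes and the parameters (5.5). Suppose that $\min_Bh\le-(1+H)\Delta$. In a completed round with an enclosing $Q$, Lemmas 5.3 and 4.1(i) give, for $z\in T^{-1}K$,

$$
z^\top Sz\le\frac1N\sum_k\big(2(b_k^\top z)_+-b_k^\top z\big)\le4\eta .
$$

By Lemma 4.1(ii), the enclosing property is preserved. By Lemma 4.1(iii), the procedure must return a trial point, and so it decreases $F$ by at least $\Delta$.

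Now use the phases from the proof of Theorem 4.1, with $k_0=\lceil(1+H)R/\delta\rceil$ and with $\Lambda$ given by (4.3) for the new $H=O(n^3\Lambda^{28})$. There are at most $\Lambda$ phases, and each call needs $O(n^3\Lambda^2)$ evaluations. The proofs of the corollaries are unchanged. ∎

*Remark 5.1* The geometric part of an evaluation is explicit. At $Y_0$, the point with normal coordinate $U$ is $Y_0^{1/2}e^UY_0^{1/2}$. If $\Xi$ is a subgradient at that point, write $Y_0^{-1/2}\Xi Y_0^{-1/2}$ in an eigenbasis of $U$, with eigenvalues $u_i$. Then $g(U)$ is obtained by multiplying the $(i,j)$ entry by $\log[e^{u_i},e^{u_j}]$.

## 6 Conclusion

We have shown that nonsmooth geodesically convex programs on $\varrho$-analytic Riemannian manifolds can be solved, in real arithmetic, with a cost polynomial in the dimension, in $R/\varrho$ and in $\log(LR/\varepsilon)$. The method is randomized in general and deterministic on the positive definite matrices. Normal coordinates, which reduce the optimality conditions to Euclidean ones, thus also support a cutting-plane method at arbitrarily high accuracy. Our arguments do not settle whether analyticity can be replaced by a curvature bound, whether randomness can always be avoided, or whether the number of evaluations can be made linear in $\log(1/\varepsilon)$.
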